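# THE EXACT ERROR OF LEARNING A MARKOV DECISION PROCESS FROM ONE RUN OF AGGREGATED STATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an actor-critic algorithm that estimates the value function of an unknown Markov decision process from one run, observing only costs and aggregated states. With $r$ actions and about $r^k$ steps, it divides the horizon factor in the classical aggregation bound by $2k$. It removes that factor altogether if the action gap is at least $1/k$ times the aggregation error. For large action sets a lower bound matches the error exactly, for every discount factor and every $k$.

KEY WORDS: state aggregation, actor-critic algorithms, Markov decision processes, minimax error, action gap.

## 1 INTRODUCTION

A controller at the far end of a narrow channel may be told only which of $m$ cells of the state space the plant is in. If the transition law is unknown as well, it must learn from these labels and from the costs it incurs. Baras and Borkar [2] proposed an actor-critic algorithm for this situation, driven by a single run. Their main estimate ([2], Corollary 3.2) states that its limit $V$ satisfies

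$$\|V-V^*\|_\infty\le \frac{\|e\|_\infty}{1-\alpha}+\epsilon(\beta_0). \tag{1.1}$$

Here $V^*$ is the value function, $\alpha$ the discount factor, $e_i$ the oscillation of $V^*$ on cell $i$, and $\epsilon(\beta_0)$ can be made small. As printed, (1.1) needs a repair, because states with equal values may call for different actions. We measure this defect by a number $\eta$, which is zero when some optimal policy is constant on cells.

The factor $1/(1-\alpha)$ goes back to [15] and persists in the recent generalization [12]. Van Roy [16], Russo [13], and Dong, Van Roy and Zhou [4], [5] obtained a loss per step of the order of the aggregation error. This term does not shrink as the run gets longer. Convergence to an optimal cell policy is proved in [8] under a structural condition on the transitions. When the model is known, $k$-step lookahead gives the bound $\|e\|_\infty/(1-\alpha^k)$; see [3]. For episodic problems with function approximation, [6] shows that dividing the loss by $k$ takes exponentially many samples in $k$. For deterministic episodic systems, [7] finds the optimal policy when the action gap exceeds the approximation error by a factor depending on the dimension.

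We determine the best bound that can replace (1.1) for a given length of run. Let $b\ge\|e\|_\infty$ be known, and let $\Delta\ge0$ be a known lower bound on the action gap. The choice $\Delta=0$ is always allowed. For $k\ge1$ put

$$\kappa=\alpha^{-1}+\dots+\alpha^{-k}>k .$$

Our algorithm achieves

$$\|V-V^*\|_\infty\le\|e\|_\infty+\frac1{1-\alpha}\Big[\eta+\frac12\Big(\frac b\kappa-\Delta\Big)^+\Big]+o(1). \tag{1.2}$$

For fixed $k$, the run length is $r^k$ times a factor polynomial in $\log r$ and the other parameters, which include a bound on the time needed to reach a cell. The number of states does not enter otherwise. Take $\eta=0$ and $b=\|e\|_\infty$. Then:

- For $k=1$ and $\Delta=0$, the bound is $(1-\alpha/2)\|e\|_\infty/(1-\alpha)$, already below (1.1).
- For general $k$ and $\Delta=0$, it is $\|e\|_\infty\big(1+\frac{\alpha^k}{2(1-\alpha^k)}\big)$.
- For any $\Delta>0$, however small compared with $\|e\|_\infty$, it is $\|e\|_\infty$ once $\kappa\ge\|e\|_\infty/\Delta$.

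Conversely, for $\eta=0$ and $r\to\infty$, no algorithm improves on (1.2) in the worst case with $o(r^{k+1})$ steps.

Several ingredients are borrowed. The actors use exponential weights with importance sampling [1], and one trajectory scores many policies [11]. The critic is optimistic and is updated in batches, as in delayed Q-learning [14]. Splitting trajectories where a policy leaves a reference policy is related to the method of [10], which works with observed states. The lower bound is a combination lock, in the spirit of [6]. The step we believe to be new is to consult the critic only after $k$ deviations from a random reference policy, itself learned from the algorithm's past actions. The aggregation error can then be charged to the algorithm's mistakes at exactly the rate $b/\kappa$.

Section 2 sets up the problem and describes the algorithm. Section 3 proves (1.2) and a bound on the loss along the run. Section 4 proves the matching lower bounds.

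## 2 THE LEARNING PROBLEM

Let $X(t)$, $t\ge0$, be a controlled chain on a finite set $S$, with controls $Z(t)$ in a set $A$ of $r\ge2$ actions. The transition probabilities are $p(x,y,a)$ and the running cost is $g(x,a)\in[0,1]$. Write $H=1/(1-\alpha)$. The minimal discounted cost $V^*$ takes values in $[0,H]$. The *gap* of action $a$ at state $x$ is

$$d(x,a)=g(x,a)+\alpha\sum_yp(x,y,a)V^*(y)-V^*(x)\in[0,H],$$

and the dynamic programming equations say that $\min_ad(x,a)=0$.

The state space is partitioned into cells $S_1,\dots,S_m$. Let $[x]$ be the index of the cell containing $x$, and put

$$\tilde S(t)=[X(t)],\qquad e_i=\max_{x,y\in S_i}|V^*(x)-V^*(y)|.$$

An algorithm observes $\tilde S(t)$, chooses $Z(t)$, and then observes the cost. It never sees $X(t)$ and cannot reset the chain. Functions of the cell are also regarded as functions on $S$. Let $\Sigma=A^m$ be the set of cell policies. We make two assumptions, with $b,\eta,\Delta\in[0,H]$.

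**(A1)** $\|e\|_\infty\le b$, and there is $v\in\Sigma$ such that, for all $x$, we have $d(x,v([x]))\le\eta$ and $d(x,a)\ge\Delta$ for $a\ne v([x])$.

**(A2)** From any state and under any control, each given cell is visited at one of the next $\tau$ times with probability at least $1/2$.

Every problem satisfies (A1) for suitable constants. If $\Delta>0$ we may take $\eta=0$.

Assumption (A2) holds for some $\tau$ if the chain is irreducible under every stationary policy, as assumed in [2]. To see this, start from the set $S_i$ and repeatedly add the states from which every action enters the current set with positive probability. Any states left over would form a closed set under some stationary policy, so there are none. Hence $S_i$ is reached within $|S|$ steps with probability bounded away from zero.

The following example shows why $\eta$ is needed. Take $S=A=\{1,2\}$, one cell, $p\equiv1/2$ and $g(x,a)=I\{x\ne a\}$. Then $V^*=0$ and $e=0$. Every cell policy, randomized or not, costs $1/2$ per step in steady state. The critic of [2] therefore tends to $H/2$, and (1.1) fails. Here $\eta=1$.

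**The algorithm.** Its inputs are $b$, $\Delta$, an integer $k\ge1$, the run length $n$, and $\varepsilon,\delta\in(0,1/2]$. It does not use $\eta$ or $\tau$. Put $K=r^k$ if $\Delta=0$ and $K=(mr)^k$ if $\Delta>0$. Define

$$L=\lceil H\log(1/\varepsilon)\rceil,\qquad \Lambda=L+H,\qquad B=K\Lambda/\varepsilon,\qquad \zeta=\varepsilon\Lambda H,$$

$$N=\big\lceil 3K\varepsilon^{-3}\big(m\log r+\log(20n/\delta)\big)\big\rceil .$$

Note that $\alpha^L\le\varepsilon$. We require

$$n\ge mN/\varepsilon. \tag{2.1}$$

For bookkeeping, the run is divided into *episodes*, and each episode into *segments*. There are $m$ separate *units*. Unit $i$ controls the episodes that begin in $S_i$. Each unit holds the following quantities, all initially zero:

- a critic $W(j)$, $1\le j\le m$;
- vote counts $\nu(j,a)$, $1\le j\le m$, $a\in A$;
- actors $0,1,\dots,m$, each with its own scores $\beta(\sigma)$, $\sigma\in\Sigma$.

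Actor $0$ handles the first segment of an episode. Actor $j\ge1$ handles the later segments that start in $S_j$. A segment proceeds as follows, with time counted from its start.

*Step 1: preparation.* Draw a lifetime $\ell\in\{1,\dots,L\}$ with $P(\ell>t)=\alpha^t$ for $0\le t<L$.

If $\Delta>0$, independently draw a reference policy $\pi\in\Sigma$ with independent coordinates, where $\pi(j)=a$ with probability $\psi(j,a)\propto\exp(\varepsilon\nu(j,a))$. Let $\mathcal B$ be the set of policies that differ from $\pi$ in at most $k$ cells. If $\Delta=0$, let each $\pi(j)$ be a dummy symbol outside $A$, and put $\psi\equiv0$ and $\mathcal B=\Sigma$.

Call cell $j$ a *deviation* of $\sigma$ if $\sigma(j)\ne\pi(j)$. Let $T_\sigma$ be the first $t$ such that $\tilde S(0),\dots,\tilde S(t)$ include $k+1$ distinct deviations of $\sigma$. Thus $k\le T_\sigma\le\infty$. Let $Y(\sigma)$ be the undiscounted sum of the costs before time $T_\sigma\wedge\ell$, plus $W(\tilde S(T_\sigma))$ if $T_\sigma<\ell$.

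*Step 2a: ordinary segment, with probability $1-\varepsilon$.* Independently of $\pi$ and $\ell$, draw $\varphi\in\Sigma$ from the actor's law $\mu(\sigma)\propto\exp(-\varepsilon\beta(\sigma))$. Follow $\varphi$ for $T_\varphi\wedge\ell$ steps. The segment is *cut* if $T_\varphi<\ell$, and its return is $Y=Y(\varphi)$. Add one to $\nu(j,\varphi(j))$ for each distinct cell $j$ in which an action was taken. Put $\hat Y\equiv0$.

*Step 2b: probe, with probability $\varepsilon$.* Draw $\varphi$ uniformly from $\mathcal B$ and follow it for $\ell$ steps. A probe is never cut, and its return $Y$ is its total cost. For $\sigma\in\Sigma$, let $\mathcal C_\sigma$ be the set of cells visited before time $T_\sigma\wedge\ell$. Let $f_\sigma$ be the fraction of $\mathcal B$ that agrees with $\sigma$ on $\mathcal C_\sigma$. Put

$$\hat Y(\sigma)=\frac{I\{\varphi=\sigma\text{ on }\mathcal C_\sigma\}}{\varepsilon f_\sigma}\,Y(\sigma).$$

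*Step 3: updates.* The actor sets

$$\beta(\sigma)\leftarrow\beta(\sigma)+\hat Y(\sigma)/B,\qquad\sigma\in\Sigma. \tag{2.2}$$

An actor's segments are grouped into *batches* of $N$, and its scores are reset to zero after each batch. When actor $j\ge1$ completes a batch with mean return $\bar Y$, the critic is updated by

$$W(j)\leftarrow\max\{W(j),\ \min\{H,\ \bar Y-b\}\}. \tag{2.3}$$

The episode continues if the segment was cut. Otherwise a new episode begins at the current state.

*Output.* Consider the segments of unit $i$ completed by time $n$. Let $G_i$ be their total cost, $F_i$ the number that began an episode, and $Q_i$ the number that were cut. With $b'=\min\{b,\kappa\Delta\}$, the output is

$$V(i)=\frac1{F_i}\Big(G_i-\frac{b+b'}2\,Q_i\Big), \tag{2.4}$$

projected onto $[0,H]$. We set $V(i)=0$ if $F_i=0$.

The idea behind the scheme is this. The random lifetime plays the part of the discount, so $G_i/F_i$ estimates the discounted cost of the unit's own behaviour. Within a segment no aggregation error arises. At a cut the true state is replaced by its cell, and subtracting $b$ in (2.3) keeps the critic optimistic despite this. When $\eta=0$, the unit therefore exceeds the optimal cost by at most $b$ per cut. On the other hand, the reference policy learns to predict the unit's actions as well as $v$ does. Each cut must then be accompanied, on average, by at least $\kappa$ departures from $v$, which cost at least $\kappa\Delta$. Formula (2.4) subtracts the midpoint of these two estimates.

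## 3 CONVERGENCE ANALYSIS

Throughout, $O(\cdot)$ hides only absolute constants. Number the segments by $q$. Segment $q$ starts at state $x_q$, and $\chi_q$ is the indicator that it is cut. A subscript $q$ on $W$, $\mu$ or $\psi$ denotes the value in force during that segment. Let $E_q$ be expectation given the entire past up to its start, true states included.

We use three standard facts. The first concerns exponential weights. Suppose that $l_q:\mathcal A\to[0,1]$ and $\mu_q(a)\propto\exp(-\varepsilon\sum_{q'<q}l_{q'}(a))$. Then for every $a\in\mathcal A$,

$$(1-\varepsilon)\sum_q\langle\mu_q,l_q\rangle\le\sum_ql_q(a)+\varepsilon^{-1}\log|\mathcal A| . \tag{3.1}$$

Indeed, round $q$ multiplies the total weight by at most $1-\varepsilon(1-\varepsilon)\langle\mu_q,l_q\rangle$, and the total weight is at least the weight of $a$.

The other two facts concern an adapted sequence.

**(C1)** Suppose its terms lie in $[0,B]$ and have conditional means at most $\Lambda$. Then the sum of $N$ terms is within $\varepsilon\Lambda N$ of the sum of their conditional means, except with probability $2\exp(-\varepsilon^3N/(3K))$. This is Freedman's inequality [9] with variance bound $NB\Lambda$.

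**(C2)** Suppose its terms lie in $[-D,D]$. Then each of the first $n$ partial sums is within $\varepsilon Dn$ of the corresponding sum of conditional means, except with probability $2\exp(-\varepsilon^2n/2)$. This is the maximal Azuma–Hoeffding inequality.

Both probabilities are at most $\delta/(10n)$. The unit and batch of a segment are known at its start, so these facts apply along a unit or a batch. We use (C1) three times for each of the first $n$ batches, and (C2) four times for each unit. All of these hold together with probability at least $1-\delta$. Lemmas 3.2–3.6 are asserted on that event.

Let $y_q(\sigma)$ be the expected return, given the past, of an ordinary segment that starts at $x_q$ and follows $\sigma$.

**Lemma 3.1** *For every $\sigma\in\Sigma$, we have $0\le\hat Y_q(\sigma)\le B$ and $E_q\hat Y_q(\sigma)=y_q(\sigma)\le\Lambda$.*

**Proof** All returns lie in $[0,\Lambda]$. The set $\mathcal C_\sigma$ contains at most $k$ deviations of $\sigma$. If $\Delta=0$, this gives $f_\sigma\ge r^{-k}$. If $\Delta>0$, the policy equal to $\sigma$ on $\mathcal C_\sigma$ and to $\pi$ elsewhere lies in $\mathcal B$, so $f_\sigma\ge1/|\mathcal B|\ge(mr)^{-k}$. This proves the bound on $\hat Y_q$.

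Now fix $\pi$, $\ell$, and a state path from $x_q$ stopped at $T_\sigma\wedge\ell$. These determine $\mathcal C_\sigma$ and $f_\sigma$. Consider the event that the segment is a probe, that $\varphi=\sigma$ on $\mathcal C_\sigma$, and that this path occurs. Its probability is $\varepsilon f_\sigma$ times the probability of the path under $\sigma$. On this event the observed costs are those of $\sigma$. Summing over paths, and then averaging over $\pi$ and $\ell$, gives the claim. $\square$

For $f:S\to[0,H]$ put $\mathcal Df(x,a)=f(x)-\alpha\sum_yp(x,y,a)f(y)$. Then

$$f(x_q)-\varepsilon H\le E_q\Big[\sum_{t\in\text{segment }q}\mathcal Df(X(t),Z(t))+\chi_qf(x_{q+1})\Big]\le f(x_q). \tag{3.2}$$

The same holds if we also condition on the type of the segment and on $\varphi$. To prove it, let $T=T_\varphi$ for an ordinary segment and $T=\infty$ for a probe. Averaging over $\ell$ turns the middle expression into

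$$E\Big[\sum_{t<T\wedge L}\alpha^t\mathcal Df(X(t),Z(t))+\alpha^TI\{T<L\}f(X(T))\Big].$$

By optional stopping at $T\wedge L$, this equals $f(x_q)-\alpha^LE[I\{T\ge L\}f(X(L))]$.

Fix a unit $i$. Unless stated otherwise, sums now run over its segments completed by time $n$. For these segments, let

- $n_i$ be the number of steps;
- $R_i$ be the sum of $d(X(t),Z(t))$ over those steps;
- $M_i$ be the number of those steps with $Z(t)\ne v(\tilde S(t))$;
- $G_i^*$ be the sum of $V^*(x_q)$ over the $F_i$ segments that began an episode.

**Lemma 3.2** *We have*

$$G_i=G_i^*+R_i+O(\zeta n),\qquad n_i=HF_i+O(\zeta n/H),\qquad F_i\ge\frac n{2\tau H}-O(\varepsilon n).$$

**Proof** Apply (3.2) and (C2) to

$$\sum_{t\in\text{segment }q}\mathcal Df(X(t),Z(t))+\chi_qf(x_{q+1})-f(x_q).$$

A cut segment is followed by a later segment of the same episode. Hence the terms $\chi_qf(x_{q+1})$ cancel the terms $f(x_q)$ of the later segments, with at most one term left over. For $f=V^*$ we have $\mathcal Df=g-d$ and may take $D=\Lambda H$, which gives the first claim. For $f\equiv H$ we have $\mathcal Df=1$ and may take $D=\Lambda$, which gives the second.

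For the third, reveal each lifetime one step at a time. After every transition, given the past and the new state, the lifetime expires with probability at least $1/H$. A new episode then begins. By (A2), each block of $\tau$ times therefore contains the start of an episode in $S_i$ with conditional probability at least $1/(2H)$. Apply (C2) to the $\lfloor n/\tau\rfloor$ blocks, noting that at most one segment is unfinished at time $n$. $\square$

**Lemma 3.3** *Over each completed batch, $\sum Y_q\le\sum y_q(v)+5\varepsilon\Lambda N$.*

**Proof** We have $E_qY_q\le(1-\varepsilon)\langle\mu_q,y_q\rangle+\varepsilon\Lambda$. Apply (C1) to $Y_q$, $\langle\mu_q,\hat Y_q\rangle$ and $\hat Y_q(v)$, and apply (3.1) to $\hat Y_q/B$. Since $B\varepsilon^{-1}m\log r\le\varepsilon\Lambda N$, Lemma 3.1 gives

$$\begin{aligned}\sum Y_q&\le(1-\varepsilon)\sum\langle\mu_q,y_q\rangle+2\varepsilon\Lambda N\\&\le(1-\varepsilon)\sum\langle\mu_q,\hat Y_q\rangle+3\varepsilon\Lambda N\\&\le\sum\hat Y_q(v)+4\varepsilon\Lambda N\\&\le\sum y_q(v)+5\varepsilon\Lambda N.\qquad\square\end{aligned}$$

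Next we show that the critic stays optimistic. Put $U=\min\{V^*+\eta H,\,H\}$. Its oscillation on each cell is at most $b$. For $a=v([x])$, the quantity $g(x,a)+\alpha\sum_yp(x,y,a)U(y)$ is at most $V^*(x)+\eta+\alpha\eta H$, and also at most $1+\alpha H$. Hence

$$\mathcal DU(x,v([x]))\ge g(x,v([x])). \tag{3.3}$$

**Lemma 3.4** *Up to time $n$, we have $W([x])\le U(x)+5\zeta$ for all $x$. Over each completed batch, $\sum Y_q\le\sum U(x_q)+5\zeta N$.*

**Proof** The first claim holds initially. Suppose it has held throughout some batch. A segment is cut with probability at most $\alpha$, because $T_v\ge1$. So (3.2) and (3.3) give $y_q(v)\le U(x_q)+5\alpha\zeta$. Since $\alpha\zeta+\varepsilon\Lambda=\zeta$, Lemma 3.3 yields the second claim for this batch.

If the batch belongs to actor $j\ge1$, all its starting states lie in $S_j$. Therefore

$$\bar Y-b\le\min_{S_j}U+5\zeta, \tag{3.4}$$

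and (2.3) preserves the first claim. Induct over the batches in order of completion. $\square$

**Lemma 3.5** $R_i\le\eta HF_i+bQ_i+O(\zeta n)$.

**Proof** Each actor has at most one incomplete batch. Together these contribute at most $(m+1)N\Lambda$ to the sums below, and this is $O(\zeta n)$ by (2.1). For the first segments of episodes, Lemma 3.4 gives

$$\sum_{\rm first}Y_q\le G_i^*+\eta HF_i+O(\zeta n).$$

During a completed batch of actor $j\ge1$, the value $W(j)$ is a constant $w$. Let $w'\ge w$ be its value after the update. By (3.4) we have $\bar Y-b\le H+5\zeta$, so (2.3) gives $\bar Y-b\le w'+5\zeta$. The sum of $Y_q-w-b$ over the batch is thus at most $N(w'-w)+5\zeta N$. All increments of the critic add up to at most $mH$, and there are at most $Q_i$ later segments. Hence

$$\sum_{\rm later}\big(Y_q-W_q([x_q])\big)\le bQ_i+O(\zeta n).$$

The critic value read at a cut is the one in force at the start of the next segment, apart from any update made between the two. Therefore

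$$G_i=\sum Y_q-\sum\chi_qW_q([x_{q+1}])\le\sum Y_q-\sum_{\rm later}W_q([x_q])+mH .$$

Combining the three displays gives $G_i\le G_i^*+\eta HF_i+bQ_i+O(\zeta n)$. Now use Lemma 3.2. $\square$

It remains to charge the cuts to departures from $v$.

**Lemma 3.6** *We have $Q_i\le n_i/\kappa+O(\zeta n/H)$. If $\Delta>0$, then also $Q_i\le M_i/\kappa+O(\zeta n/H)$.*

**Proof** For an ordinary segment put

$$h_q=\sum_j\big(1-\psi_q(j,\varphi(j))\big),$$

where $j$ runs over the distinct cells in which an action is taken. For a probe put $h_q=0$. We claim that

$$\kappa E_q\chi_q\le E_qh_q. \tag{3.5}$$

Condition on the past and on the segment being ordinary. Imagine the path under $\varphi$ continued forever. The pair consisting of $\varphi$ and this path is independent of $(\pi,\ell)$. Let $t_1<t_2<\cdots$ be the times of first visits to the deviations of $\varphi$, with missing times set to infinity. Thus $T_\varphi=t_{k+1}$. Let $J$ be the number of indices $l\le k$ with $t_l<\ell$.

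When $T_\varphi$ is finite, $t_l\le T_\varphi-(k+1-l)$. The law of $\ell$ therefore gives

$$P(t_l<\ell)\ge\alpha^{-(k+1-l)}P(T_\varphi<\ell).$$

Summing over $l\le k$, we obtain $EJ\ge\kappa E\chi_q$.

Let $\Omega_j$ be the event that cell $j$ is first visited before time $\ell$, and that fewer than $k$ distinct deviations were seen before that visit. Then

$$J=\sum_jI\{\Omega_j\}\,I\{\pi(j)\ne\varphi(j)\}.$$

The event $\Omega_j$ is determined by $\varphi$, the path, $\ell$, and the coordinates of $\pi$ other than $\pi(j)$. Averaging over $\pi(j)$ gives

$$EJ=E\sum_jI\{\Omega_j\}\big(1-\psi_q(j,\varphi(j))\big).$$

On $\Omega_j$ the segment takes an action in cell $j$. So $EJ\le Eh_q$, which proves (3.5).

By (C2) applied to $\chi_q-h_q/\kappa$, with $D=\Lambda$,

$$Q_i\le\kappa^{-1}\sum h_q+\zeta n/H .$$

Clearly $\sum h_q\le n_i$, which gives the first claim. If $\Delta>0$, apply (3.1) in each cell $j$ to the losses $I\{a\ne\varphi(j)\}$, over the ordinary segments that act in $j$. The resulting weights are exactly $\psi_q(j,\cdot)$. Comparing with the action $v(j)$ and summing over $j$ gives

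$$(1-\varepsilon)\sum h_q\le M_i+\varepsilon^{-1}m\log r .$$

Thus $\sum h_q\le M_i+O(\varepsilon n)$, and the second claim follows. $\square$

Let $R(n)=\sum_{t<n}d(X(t),Z(t))$ be the loss along the run. Let $M(n)$ be the number of times $t<n$ with $Z(t)\ne v(\tilde S(t))$.

**Theorem 3.1** *There is an absolute constant $C$ such that, under (A1), (A2) and (2.1), the following hold from any initial state with probability at least $1-\delta$:*

$$\|V-V^*\|_\infty\le\|e\|_\infty+\frac1{1-\alpha}\Big[\eta+\frac12\Big(\frac b\kappa-\Delta\Big)^+\Big]+C\tau H\zeta, \tag{3.6}$$

$$\frac{R(n)}n\le\eta+\frac b\kappa+Cm\zeta . \tag{3.7}$$

*If $\Delta>b/\kappa$, then also*

$$\frac{M(n)}n\le\frac{Cm\zeta}{\Delta-b/\kappa}. \tag{3.8}$$

*Assumption (A2) is not needed for (3.7) and (3.8).*

**Proof** We first note that

$$b'Q_i-O(\zeta n)\le R_i\le\eta HF_i+bQ_i+O(\zeta n).$$

The upper bound is Lemma 3.5. The lower bound is trivial if $\Delta=0$. Otherwise it follows from Lemma 3.6, since $b'M_i/\kappa\le\Delta M_i\le R_i$. Lemmas 3.2 and 3.6 also give $Q_i\le HF_i/\kappa+O(\zeta n/H)$. Using Lemma 3.2 once more,

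$$\begin{aligned}\Big|G_i-\frac{b+b'}2Q_i-G_i^*\Big|&\le\eta HF_i+\frac{b-b'}2Q_i+O(\zeta n)\\&\le HF_i\Big(\eta+\frac{b-b'}{2\kappa}\Big)+O(\zeta n).\end{aligned}$$

Here $(b-b')/\kappa=(b/\kappa-\Delta)^+$. The ratio $G_i^*/F_i$ is an average of values of $V^*$ on $S_i$, so it lies within $e_i$ of each such value.

If $\varepsilon\tau H$ is below a small absolute constant, Lemma 3.2 gives $F_i\ge n/(4\tau H)$. Dividing by $F_i$ then proves (3.6), since projection onto $[0,H]$ cannot increase the error. Otherwise $C\tau H\zeta\ge H$ for large $C$, and (3.6) is trivial.

Lemmas 3.2, 3.5 and 3.6 give $R_i\le(\eta+b/\kappa)n_i+O(\zeta n)$. If $\Delta>0$, we may take $\eta=0$, and they give

$$\Delta M_i\le R_i\le(b/\kappa)M_i+O(\zeta n).$$

Sum over the units and add the unfinished segment, which has fewer than $L$ steps. This proves (3.7) and (3.8). $\square$

Up to logarithmic factors, the remainder in (3.6) is below $\xi$ once $n$ is of order $Km^2\tau^4H^{12}\xi^{-4}$. We have not tried to optimize the factors other than $K$. The almost sure counterpart of (1.1) follows directly.

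**Corollary 3.1** *Along one run, restart the algorithm on consecutive periods of length $n=2^j$, $j\ge5$, with $\varepsilon=n^{-1/5}$ and $\delta=1/n$. Let $V_j$ be the output of period $j$. Then, almost surely,*

$$\limsup_{j\to\infty}\|V_j-V^*\|_\infty\le\|e\|_\infty+\frac1{1-\alpha}\Big[\eta+\frac12\Big(\frac b\kappa-\Delta\Big)^+\Big].$$

*If $\Delta>b/\kappa$, the fraction of non-optimal actions tends to zero almost surely.*

**Proof** Condition (2.1) holds for large $j$, and $\zeta\to0$. The failure probabilities are summable, so the Borel–Cantelli lemma applies. $\square$

We add three remarks.

*Large $k$.* If $k\ge m$, no segment is cut, and the term containing $b$ disappears from (3.6). This amounts to exhaustive search over $\Sigma$. The content of the theorem is what can be done with much shorter runs.

*Unknown $b$.* Run the algorithm with $\Delta=0$ for each $b$ on a fine grid in $[0,H]$, and output the smallest value of $G_i/F_i$. Lemma 3.2 does not use $b\ge\|e\|_\infty$, so each of these values is at least $\min_{S_i}V^*$, up to the remainder. For the first grid point above $\|e\|_\infty$, Lemmas 3.2, 3.5 and 3.6 bound the value by $\max_{S_i}V^*+\eta H+bH/\kappa$, again up to the remainder. In the limit the error is at most $\|e\|_\infty/(1-\alpha^k)+\eta H$.

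*Computation.* As described, each actor stores $r^m$ scores. When $\Delta=0$ this can be avoided. Put $T_\sigma=k$, and let $\Sigma=\mathcal B$ consist of all rules assigning an action to each sequence of at most $k$ cells. Agreement in Step 2b then means agreement along the observed sequence. The proofs carry over with $t_l=l-1$, with $h_q$ the length of an ordinary segment, and with $km^k\log r$ in place of $m\log r$ in $N$. A score is now a sum of numbers stored at nodes of the tree of cell-action sequences. So $\mu$ can be sampled by backward recursion in $O((mr)^k)$ operations. For $\Delta>0$ we do not have a polynomial-time implementation.

## 4 LOWER BOUNDS

We now show that (3.6) and (3.7) cannot be improved until the run length reaches order $r^{k+1}$. In this section $\eta=0$. An algorithm may be any randomized procedure that observes cells and costs, with no limit on memory or computation.

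**Lemma 4.1** *Let $b\le1/2$, $k\ge1$ and $0\le\Delta\le u<b/\kappa$. There is a $\tau$, independent of $r$, with the following property. For every $r$, every $n$ and every algorithm, some problem with $k+2$ cells satisfying (A1) and (A2) has*

$$E\|V-V^*\|_\infty\ge\big(1-nr^{-k-1}\big)\Big(b+\frac{u-\Delta}{2(1-\alpha)}\Big).$$

*Likewise, some such problem has $ER(n)/n\ge(1-r^{-1}-nr^{-k-1})\,u$.*

**Proof** Write $\gamma=\alpha(1-\lambda)$ and $s_c=\gamma^{-1}+\dots+\gamma^{-c}$, with $s_0=0$. Choose $\lambda\in(0,1)$ so small that $us_k\le b$.

Label the cells $0,1,\dots,k+1$. Cell $i\ge1$ consists of the states $(i,c)$, $0\le c\le k$, where $c$ is a hidden counter. Cell $0$ consists of the initial state $(0,0)$ and one further state $o$. Put $i^+=i+1$ for $i\le k$, and $(k+1)^+=1$.

Fix a cell policy $v$ and a number $z\in[0,u]$. From $(i,c)$, action $a$ leads to $(0,0)$ with probability $\lambda$ and otherwise to $(i^+,c')$. Here $c'=\min\{c+1,k\}$ if $a=v(i)$, and $c'=0$ if not. The cost is

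$$b-z\gamma^{-k}I\{c=k,\ a=v(i)\}\in[0,b].$$

The state $o$ has the same transitions as $(0,0)$. We use two versions of the problem. In the *low* version, $z=u$ and the cost at $o$ is $0$. In the *high* version, $z=\Delta$ and the cost at $o$ is $2b$.

We claim that $V^*(i,c)=f(c)$, where

$$f(c)=H(b-z)-zs_c .$$

Since $b+\alpha f(0)=f(0)+z$, the one-step cost plus the discounted expected next value of $f$ is

$$f(0)+z-\gamma zs_{c'}-z\gamma^{-k}I\{c=k,\ a=v(i)\}.$$

Using $\gamma s_{c+1}=1+s_c$, this equals $f(c)$ when $a=v(i)$. For any other action it equals $f(0)+z\ge f(c)+z$. This proves the claim, and shows that $v$ is optimal with gap at least $z\ge\Delta$.

Moreover, $V^*(o)$ is $f(0)-b$ in the low version and $f(0)+b$ in the high version. Thus (A1) holds in both, and

$$V^*_{\rm high}(o)-V^*_{\rm low}(o)=2b+H(u-\Delta). \tag{4.1}$$

The cell process is an irreducible Markov chain that does not depend on the control or on $r$. This gives (A2).

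Now draw $v$ uniformly. Couple both versions with a dummy run that has the same cell process and the same internal randomness, but in which every cost equals $b$. The actions of the dummy run are independent of $v$. The real runs agree with it until it plays $v$ at $k+1$ consecutive times with no jump to cell $0$ in between. The cells visited at such times are distinct. So this happens before time $n$ with probability at most $nr^{-k-1}$.

Outside that event the output is the same in both versions, and by (4.1) the two errors add up to at least $2b+H(u-\Delta)$. Averaging over $v$ and the two versions proves the first claim. In the low version, the action at any time $t<n$ agrees with $v$ with probability at most $r^{-1}+nr^{-k-1}$. Every other action has gap at least $u$. This proves the second claim. $\square$

Fix $\alpha$, $b$ and $\Delta$. Let $\mathcal E(n,r,m,\tau)$ be the infimum, over algorithms, of the worst value of $E\|V-V^*\|_\infty$ after $n$ steps. The worst case is over all initial states and all problems with $r$ actions and $m$ cells that satisfy (A1) with $\eta=0$, and (A2).

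**Theorem 4.1** *Let $2b+\Delta\le1$, $k\ge1$, $k<\theta<k+1$ and $n=\lfloor r^\theta\rfloor$. Then*

$$\sup_{m,\tau}\ \liminf_{r\to\infty}\mathcal E=\sup_{m,\tau}\ \limsup_{r\to\infty}\mathcal E=b+\frac1{2(1-\alpha)}\Big(\frac{b}{\alpha^{-1}+\dots+\alpha^{-k}}-\Delta\Big)^+ .$$

**Proof** For the upper bound, apply Theorem 3.1 with $\varepsilon=r^{-(\theta-k)/5}$ and $\delta=1/n$. Then $mN/\varepsilon$ is of order $r^k\varepsilon^{-4}\log r=o(n)$, and $\zeta\to0$. On the exceptional event the error is at most $H$.

If $\Delta<b/\kappa$, the lower bound follows from Lemma 4.1 on letting $u\uparrow b/\kappa$.

If $\Delta\ge b/\kappa$, take one cell with two states $1$ and $o$. The run starts at $1$, and all transitions lead to $1$. Fix an action $a_1$, and let

$$g(1,a)=b+\Delta I\{a\ne a_1\},\qquad g(o,a)=g(1,a)\pm b .$$

Both signs give admissible problems with identical observations, and their values at $o$ differ by $2b$. The error is therefore at least $b$ in one of them. $\square$

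The restriction on $b$ is mild, since for $\|e\|_\infty>1/2$ the constant estimate $H/2$ already beats (1.1). The examples contain a state that is never visited, but they can be made irreducible as in [2]. Build them with a slightly smaller $b>0$ and a slightly larger $\Delta$, and add a jump to a uniformly chosen state with probability $o(1/n)$ per step. The law of the run, the values and the gaps all change by $o(1)$.

To sum up, for large action sets the least attainable error is a step function of $\log n/\log r$, and the algorithm of Section 2 attains every step. The horizon factor in (1.1) disappears at the first $k$ for which $\Delta(\alpha^{-1}+\dots+\alpha^{-k})\ge b$. We have not determined the best dependence of the run length on $m$, $\tau$ and $H$. We have also kept the partition fixed, so combining the algorithm with the adaptive quantizer of [2] remains open.
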